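# On the Role of the Accelerometer in Position Control of VTOL UAVs under Unknown Passive Aerodynamic Forces

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a VTOL UAV, the accelerometer senses only the known thrust and the aerodynamic force. We ask what a controller equipped with GPS and a magnetometer gains from this sensor when that force is passive but otherwise unknown. The angular velocity is taken as an input, the measurements are exact, and the magnetic field is not vertical. Using the accelerometer, we construct a smooth law, with fixed gains and bounded positive thrust, which regulates the position under every passive force that is bounded at bounded speed and vanishes with the velocity. No excitation is assumed, and only one circle of initial attitudes is excluded. Hover is stable uniformly over all dissipative forces, and locally exponentially stable under each one that is a $C^1$ function of velocity and attitude. For finite-dimensional time-invariant laws, these two properties require the accelerometer. Without it, every $C^1$ exponentially stabilizing law is destabilized by some workless Magnus force. Moreover, every locally Lipschitz asymptotically stabilizing law rolls the vehicle through a full turn, from states arbitrarily close to hover, under sufficiently strong quadratic drag.

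*Keywords:* VTOL, UAV, accelerometer, passivity, position control.

## 1 Introduction

Position controllers for vertical take-off and landing (VTOL) unmanned aerial vehicles (UAVs) are usually designed for a known orientation, see for example Hua et al. (2009) and Abdessameud and Tayebi (2010). In practice, the orientation must be inferred from an inertial measurement unit (IMU) and a global positioning system (GPS). The accelerometer has a peculiar place among these sensors, since it senses thrust and aerodynamic force rather than gravity. Martin and Salaün (2010) explained its usefulness on quadrotors through a specific model of rotor drag.

Roberts and Tayebi (2011) used no such model. They fed the GPS, magnetometer and accelerometer signals directly to a position controller, and proved convergence under an unknown dissipative force which depends on the velocity and satisfies certain growth bounds. Their gains depend on these bounds and on the initial condition. They also assume that the *apparent acceleration* stays uniformly non-collinear with the magnetic field along the closed-loop motion. They point out that the accelerometer signal is trivial when the aerodynamic force vanishes, so that its value must lie in the measurement of this force. This suggests a question which, to our knowledge, has not been studied: if the force is unknown anyway, is there a guarantee that can be achieved with the accelerometer and cannot be achieved without it?

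Later work has strengthened the estimation results considerably. Berkane and Tayebi (2017) give a globally exponentially stable hybrid observer, for sufficiently high gains and a bounded, non-collinear apparent acceleration with bounded derivative. The observer of van Goor et al. (2023) converges almost globally for all positive gains, provided that the velocity is bounded and the apparent acceleration is persistently exciting. In closed loop, however, such hypotheses need proof. A vehicle with a wrong attitude estimate may fall, and a dissipative force can cancel its thrust so that the accelerometer reads zero. On the control side, Espíndola and Tang (2025) treat tracking, torque inputs and gyro bias, but require measurements of two known constant inertial vectors.

In this paper we answer the question for the vehicle model of Roberts and Tayebi (2011), with exact measurements and a non-vertical magnetic field. We first propose a smooth law with nine internal states which:

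1. regulates the position under every passive force that is bounded at bounded speed and vanishes with the velocity, including attitude-dependent and unsteady forces;
2. uses one set of gains for all these forces and all initial vehicle states, except for a circle of attitudes which the magnetometer detects;
3. needs no assumption on the apparent acceleration;
4. makes hover stable uniformly over all dissipative forces, and locally exponentially stable under each one that is a $C^1$ function of velocity and attitude.

We then consider finite-dimensional time-invariant stabilizers which do not use the accelerometer. We show that no locally Lipschitz law of this kind has the first property in item 4, and that no $C^1$ law has the second. We also give an energy obstruction which applies to all causal laws without the accelerometer.

## 2 Background

Section 2.1 splits the attitude into the part seen by the magnetometer and one unmeasured angle. Section 2.2 defines the functions used in the control law.

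### 2.1 Attitude Representation

Let $R\in SO(3)$ map inertial coordinates to body coordinates, let $e_1,e_2,e_3$ be the standard basis, and let $S(x)y=x\times y$. The attitude obeys $\dot R=-S(\omega)R$. In terms of a unit quaternion $(\eta,q)$,

$$R=I+2S(q)^2-2\eta S(q),\qquad \dot\eta=-\tfrac12q^{\mathsf T}\omega,\qquad \dot q=\tfrac12(\eta I+S(q))\omega. \tag{1}$$

For $x\in\mathbb R^3$ we write $[x]=e_1^{\mathsf T}x+i\,e_2^{\mathsf T}x\in\mathbb C$. A bar denotes complex conjugation.

Fix a unit vector $r_1$ and a rotation $B$ with $Br_1=e_3$. Let $b_1=Rr_1$, and let $n=R^{\mathsf T}e_3$ be the thrust axis. For $b_1\ne-e_3$ and unit vectors $x\neq-r_1$, define the stereographic projections

$$w=\frac{-i[b_1]}{1+e_3^{\mathsf T}b_1},\qquad P(x)=\frac{i[Bx]}{1+r_1^{\mathsf T}x}.$$

They satisfy $1+e_3^{\mathsf T}b_1=2/(1+|w|^2)$ and

$$\|x-x'\|\le2|P(x)-P(x')|. \tag{2}$$

The following is the parametrization of Tsiotras and Longuski (1995), in the form we need.

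**Lemma 1.** *There is a smooth function $\vartheta(R)\in\mathbb C$, with $|\vartheta|=1$, such that $(w,\vartheta)$ are global coordinates on the set $b_1\neq-e_3$, and*

$$[Rx]-iw\,(b_1+e_3)^{\mathsf T}Rx=\vartheta[Bx]\quad\forall x\in\mathbb R^3,\qquad w=\vartheta P(n). \tag{3}$$

*Given $U\in\mathbb C$ and $\lambda\in\mathbb R$, the angular velocity defined by*

$$[\omega]=\frac{2U}{1+|w|^2},\qquad e_3^{\mathsf T}\omega=\lambda-\operatorname{Im}(\bar w[\omega]) \tag{4}$$

*yields $\dot w=U-i\lambda w$ and $\dot\vartheta=-i\lambda\vartheta$.*

**Proof:** The matrix $RB^{\mathsf T}$ obeys the same kinematics as $R$. Let $(\eta,q)$ be its quaternion, and put $\alpha=\eta+ie_3^{\mathsf T}q$ and $\beta=[q]$. By (1), $[b_1]=2i\bar\alpha\beta$ and $1+e_3^{\mathsf T}b_1=2|\alpha|^2$, so $w=\beta/\alpha$. Define $\vartheta=\bar\alpha/\alpha$. The pair $(w,\vartheta)$ determines $(\alpha,\beta)$ smoothly up to sign, and hence determines $R$.

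For $x=r_1$, both sides of the first identity in (3) vanish. For $x\perp r_1$ and $X=[Bx]$, (1) gives $[Rx]=\bar\alpha^2X+\beta^2\bar X$ and $e_3^{\mathsf T}Rx=-2\operatorname{Im}(\bar\alpha\bar\beta X)$. The left side is then

$$\bar\alpha^2X+\beta^2\bar X+\frac\beta\alpha(\bar\alpha\bar\beta X-\alpha\beta\bar X)=\vartheta X.$$

This proves the first identity by linearity, and $x=n$ gives the second.

Write $\Omega=[\omega]$ and $\omega_3=e_3^{\mathsf T}\omega$. By (1), $2\dot\alpha=i\omega_3\alpha-\beta\bar\Omega$ and $2\dot\beta=\alpha\Omega-i\omega_3\beta$. Therefore

$$\dot w=\tfrac12(\Omega+w^2\bar\Omega)-i\omega_3w,\qquad \dot\vartheta=-i\big(\omega_3+\operatorname{Im}(\bar w\Omega)\big)\vartheta,$$

and substituting (4) completes the proof. ∎

### 2.2 Bounded and slowly varying functions

Let $h(x)=x/\sqrt{1+x^{\mathsf T}x}$. Choose a smooth function $\chi\ge0$ with $\chi(0)>0$ and $\chi=0$ on $[1/4,\infty)$. For $x\in\mathbb C$, put $\Pi(x)=x/\sqrt{|x|^2+\chi(|x|^2)}$. This function is smooth and commutes with multiplication by unit complex numbers. It also satisfies

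$$|\Pi(x)|\le1,\qquad \Pi(x)=\frac{x}{|x|}\ \text{ for }|x|\ge\tfrac12,\qquad|\Pi(1+x)-1|\le4|x|. \tag{5}$$

Finally, define the smooth function

$$N(\nu)=|\nu|^2e^{i\varphi(|\nu|)},\qquad\varphi(x)=\sqrt{\ln(2+x^2)}.$$

Since $\varphi(x)=\sqrt{2\ln x}+o(1)$ as $x\to\infty$, we have:

- **(P1)** $\varphi(\ell T)-\varphi(\ell T^{3/4})\to\infty$ as $T\to\infty$, for each $\ell>0$.
- **(P2)** $\varphi(x_j')-\varphi(x_j)\to0$ if $x_j\to\infty$ and $x_j'/x_j$ has a finite positive limit.

## 3 Position Control With the Accelerometer

Sections 3.1 and 3.2 give the model and the assumptions. Section 3.3 specifies the desired thrust, Section 3.4 treats the unmeasured angle, and Section 3.5 contains the control law and its analysis.

### 3.1 Equations of Motion

We use the model of Roberts and Tayebi (2011),

$$\dot p=v,\qquad\dot v=\mu+\delta,\qquad\mu=ge_3-u_tn,\qquad\dot R=-S(\omega)R. \tag{6}$$

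Here $p$ and $v$ are the inertial position and velocity, $g$ is the gravitational acceleration, and $\delta$ is the aerodynamic force per unit mass. The inputs are the thrust per unit mass $u_t$ and the angular velocity $\omega$. The outputs are $p$, $v$, the magnetometer signal $b_1=Rr_1$, and the accelerometer signal

$$b_2=Rr_2=-u_te_3+R\delta,\qquad r_2=\dot v-ge_3.$$

The magnetic field $r_1$ is constant and known. By rescaling it, and changing the signs of $r_1$ and $b_1$ if necessary, we take $\|r_1\|=1$ and $e_3^{\mathsf T}r_1\ge0$.

### 3.2 Problem Formulation

Let $p_r$ be constant and let $e_p=p-p_r$. We wish to drive $e_p$ and $v$ to zero with all signals bounded.

**Assumption 1.** The magnetic field is not vertical. Equivalently, $g_c:=g[Be_3]\neq0$.

**Assumption 2 (Aerodynamic forces).** Along the solution, $\delta$ is locally integrable and:

(a) there is $E\ge0$ such that $\int_0^tv^{\mathsf T}\delta\,d\tau\le E$ for all $t\geq 0$;

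(b) $\delta$ is bounded if $v$ is bounded, and $\delta\to0$ if $v\to0$.

We call a force *passive* if it satisfies (a), and *dissipative* if $v^{\mathsf T}\delta\le0$, in which case we can take $E=0$. The controller does not know $E$. Assumption 2 describes flight in still air. It holds for every continuous dissipative $\delta(v,R)$, since such a function has $\delta(0,R)=0$. It also allows forces with internal dynamics which store and return energy.

The main difficulty is that the force $\delta=u_tn$ is dissipative whenever the thrust pushes along the velocity. It produces free fall with $b_2=0$, so the apparent acceleration cannot be assumed to reveal the attitude.

### 3.3 Desired Thrust and Thrust Axis

We use a saturated proportional law with a filtered velocity, a standard device in passivity-based control (Loría et al., 1997):

$$\dot{\hat v}=k_1(v-\hat v),\qquad\mu_d=-k_ph(e_p)-k_vh(\hat v), \tag{7}$$

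$$u_t=\|ge_3-\mu_d\|,\qquad n_d=(ge_3-\mu_d)/u_t. \tag{8}$$

If $k_p,k_v>0$ and $k_p+k_v<g$, then

$$0<g-k_p-k_v\le u_t\le g+k_p+k_v, \tag{9}$$

and $e_3^{\mathsf T}n_d$ has a positive lower bound. Hence $n_d$ stays away from $-r_1$, and $P(n_d)$ is smooth and bounded.

### 3.4 The Unmeasured Angle

Define the measured complex signals

$$\nu=[B\hat v],\qquad y=k_1[B(v-\hat v)]-g_c,\qquad a=[b_2]-iw(b_1+e_3)^{\mathsf T}b_2.$$

By (3) and (7),

$$\dot\nu=g_c+y,\qquad\dot y=k_1([Br_2]-y),\qquad a=\vartheta[Br_2]. \tag{10}$$

Passing $a$ through the same filter as $[Br_2]$ gives a linear regression for $\vartheta$. The auxiliary state of van Goor et al. (2023) serves a similar purpose. We introduce three complex states:

$$\begin{aligned}\dot z&=k_1(a-z)-i\lambda z,\\ \dot m&=\gamma\bar y(z-my)-i\lambda m,\\ \dot\xi&=-(\gamma|y|^2+i\lambda)\xi,\qquad\qquad\lambda=k_3\operatorname{Im}m.\end{aligned} \tag{11}$$

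The state $m$ is a gradient estimate of $\vartheta$. The state $\xi$ decays as information is received, and $\lambda$ regulates the heading.

In place of $\vartheta$, the controller uses $\Pi(m+N(\nu)\xi)$. If no information arrives ($y\approx0$), then $\nu\approx g_ct$ by (10), so the fall itself provides a clock. The term $N(\nu)\xi$ then dominates $m$ and slowly tries every angle. This search is in the spirit of Nussbaum (1983) and Mårtensson (1985).

### 3.5 Position Controller

The thrust is given by (8). The angular velocity is given by (4), with

$$U=\dot w_d+i\lambda w_d-k_2(w-w_d),\qquad w_d=\Pi\big(m+N(\nu)\xi\big)P(n_d). \tag{12}$$

Since $w_d$ depends only on $(e_p,\hat v,m,\xi)$, the chain rule gives $\dot w_d$ as a known function of the measurements and the controller state. No measurement is differentiated, and the law is smooth on the set $b_1\ne-e_3$.

Define the errors

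$$\tilde\mu=\mu-\mu_d,\quad\tilde w=\bar\vartheta(w-w_d),\quad\tilde z=\bar\vartheta z-y,\quad\tilde m=\bar\vartheta m-1,\quad\tilde\xi=\bar\vartheta\xi.$$

The variables $(e_p,v,\hat v,\tilde w,\tilde z,\tilde m,\tilde\xi,\vartheta)$ are coordinates for the closed loop. Let $x_*$ be the hover state at which $\vartheta=1$ and all the other coordinates vanish.

**Theorem 1.** *Consider system (6) with the control law (4), (7), (8), (11), (12). Let Assumption 1 hold, and let $k_p,k_v,k_1,k_2,k_3,\gamma$ be any positive gains with $k_p+k_v<g$. Then (9) holds, and so do the following statements for solutions with $b_1(0)\ne-e_3$.*

*(i) For each initial state with $\xi(0)\ne0$ and each $E\geq0$, there are $C,c>0$ with the following property. Under every force satisfying Assumption 2(a), the signals $e_p$, $v$, $w$, $\omega$ and the controller states are bounded by $C$, and $\|\tilde\mu(t)\|\le Ce^{-ct}$.*

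*(ii) If $\xi(0)\neq0$ and Assumption 2 holds, then $e_p\to0$ and $v\to0$.*

*(iii) For each neighborhood $\mathcal N$ of $x_*$, there are a neighborhood $\mathcal N_0$ and $E_0>0$ such that solutions starting in $\mathcal N_0$ remain in $\mathcal N$ under every force satisfying Assumption 2(a) with $E\le E_0$.*

*(iv) If $\delta=\delta(v,R)$ is $C^1$ and dissipative, then $x_*$ is locally exponentially stable.*

*(v) Under any force, passive or not, if $p$, $v$ and $\dot v$ are bounded and $v\not\to0$, then $\int_0^tv^{\mathsf T}\delta\,d\tau\to+\infty$.*

Statement (v) says that the vehicle damps every persistent bounded motion imposed on it.

**Proof:** The letters $C$ and $c$ denote positive constants which may change from line to line. In Steps 1–4 they may depend on the gains, $r_1$, the initial state and $E$, but not otherwise on $\delta$.

*Step 1: error dynamics.* Lemma 1 and (10)–(12) give, for any force,

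$$\dot{\tilde w}=-k_2\tilde w,\quad\dot{\tilde z}=-k_1\tilde z,\quad\dot{\tilde m}=-\gamma|y|^2\tilde m+\gamma\bar y\tilde z,\quad\dot{\tilde\xi}=-\gamma|y|^2\tilde\xi. \tag{13}$$

Since $w_d$ is bounded, so is $w$, and $b_1$ stays away from $-e_3$. Put

$$J(t)=\int_0^t|y|^2d\tau,\qquad\varepsilon=\Pi\big(1+\tilde m+N(\nu)\tilde\xi\big)-1.$$

By (3), $P(n)-P(n_d)=\tilde w+\varepsilon P(n_d)$. Since $\tilde\mu=-u_t(n-n_d)$, it follows from (2) and (5) that

$$\|\tilde\mu\|\le C(|\tilde w|+|\varepsilon|),\qquad|\varepsilon|\le\min\big\{2,\;4|\tilde m|+4|\nu|^2|\tilde\xi|\big\}. \tag{14}$$

By (13), $\tilde\xi(t)=\tilde\xi(0)e^{-\gamma J(t)}$, and Young's inequality gives

$$\frac d{dt}|\tilde m|^2\le-\gamma|y|^2|\tilde m|^2+\gamma|\tilde z|^2. \tag{15}$$

Thus $|\tilde m|\le C$. Integrating (15) from $\tau$ to $t$ then yields

$$|\tilde m(t)|^2\le Ce^{-\gamma(J(t)-J(\tau))}+Ce^{-2k_1\tau},\qquad0\le\tau\le t. \tag{16}$$

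*Step 2: energy estimates.* Consider the proper function

$$\mathcal V=k_p\Big(\sqrt{1+\|e_p\|^2}-1\Big)+\frac{k_v}{k_1}\Big(\sqrt{1+\|\hat v\|^2}-1\Big)+\frac12\|v\|^2.$$

By (6) and (7),

$$\dot{\mathcal V}=-k_v\hat v^{\mathsf T}h(\hat v)+v^{\mathsf T}\tilde\mu+v^{\mathsf T}\delta. \tag{17}$$

Let $Y(t)=\mathcal V(0)+E+\int_0^t\|v\|\|\tilde\mu\|d\tau$. Assumption 2(a) gives $\mathcal V\le Y$, so $\dot Y\le\sqrt{2Y}\,\|\tilde\mu\|$. Hence

$$\sqrt{2\mathcal V(t)}\le\sqrt{2\mathcal V(0)+2E}+\int_0^t\|\tilde\mu\|d\tau. \tag{18}$$

The filter (7) satisfies $\|\hat v(t)\|\le\max\{\|\hat v(0)\|,\sup_{[0,t]}\|v\|\}$. Together with (14) and (18), this gives

$$\|v(t)\|+\|\hat v(t)\|\le C+C\int_0^t|\varepsilon|d\tau\le C(1+t). \tag{19}$$

In particular, no state escapes in finite time, and $J(t)\le C(1+t)^3$. In (16), choose $\tau$ with $J(\tau)=J(t)/2$. Then $\tau\ge cJ(t)^{1/3}-1$, and therefore

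$$|\tilde m(t)|\le C\exp\big(-cJ(t)^{1/3}\big). \tag{20}$$

Next, (10) and the Cauchy–Schwarz inequality give

$$|\nu(t)-g_ct|\le|\nu(0)|+\sqrt{tJ(t)}. \tag{21}$$

Since $|\nu|\le\|\hat v\|$, we obtain from (19) and (21) that

$$|g_c|\,t\le C+C\int_0^t|\varepsilon|d\tau+\sqrt{tJ(t)}. \tag{22}$$

This is the key inequality: a passive force can withhold information only while the angle used by the controller is wrong.

*Step 3: information accumulates.* We claim that there is $T_0$, independent of $\delta$, such that

$$J(T)>\sqrt T\qquad\text{for all }T\ge T_0. \tag{23}$$

Suppose not. Then there are times $T_j\to\infty$ and solutions, all with the same initial state and the same $E$, such that $J(T_j)\le\sqrt{T_j}$ on the $j$th solution. Below, any signal evaluated at a time with index $j$ belongs to the $j$th solution.

Write $\tilde\xi(0)=|\xi(0)|e^{i\varphi_0}$. By (P1), for large $j$ there is $t_j\in[T_j^{3/4},T_j]$ such that

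$$\varphi(|g_c|t_j)+\varphi_0\in2\pi\mathbb Z.$$

Since $J$ is nondecreasing, $J(t_j)\le t_j^{2/3}$.

Fix $\sigma\in(0,1]$. By (21), $|\nu(\sigma t_j)|/t_j\to\sigma|g_c|$. Property (P2) then shows that, at time $\sigma t_j$,

$$N(\nu)\tilde\xi=L_je^{i\psi_j},\qquad\psi_j\to0,\qquad L_j=|\xi(0)|\,|\nu(\sigma t_j)|^2e^{-\gamma J(\sigma t_j)}.$$

At that time we can therefore write

$$1+\tilde m+N(\nu)\tilde\xi=(1+L_j)(1+x_j),\qquad|x_j|\le\frac{|\tilde m(\sigma t_j)|}{1+L_j}+|\psi_j|.$$

Along any subsequence on which $J(\sigma t_j)$ is bounded, $L_j\to\infty$ because $\xi(0)\ne0$, while $\tilde m$ is bounded. Along any subsequence on which $J(\sigma t_j)\to\infty$, (20) gives $\tilde m(\sigma t_j)\to0$. Every subsequence has a further subsequence of one of these two kinds, so $x_j\to0$.

Since $1+L_j\ge1$, (5) gives $\varepsilon(\sigma t_j)=\Pi(1+x_j)-1$ for large $j$, and this tends to zero. The argument applies to every $\sigma\in(0,1]$, and $|\varepsilon|\le2$. By dominated convergence,

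$$\frac1{t_j}\int_0^{t_j}|\varepsilon|d\tau=\int_0^1|\varepsilon(\sigma t_j)|d\sigma\to0.$$

Evaluating (22) at $t_j$, dividing by $t_j$ and passing to the limit gives $|g_c|\le0$. This contradicts Assumption 1 and proves (23).

*Step 4: proof of (i).* For $t\ge T_0$, the bounds (14), (19), (20) and (23) give

$$|\varepsilon(t)|\le Ce^{-ct^{1/6}}+C(1+t)^2e^{-\gamma\sqrt t}.$$

Thus $\int_0^\infty\|\tilde\mu\|d\tau\le C$, and $\mathcal V\le C$ by (18). With Step 1, this bounds all the states. It also bounds $\omega$, which is a continuous function of them.

Since $\nu$ is now bounded, (10) and Young's inequality give, for $\tau\le t$,

$$|g_c|(t-\tau)\le C+\int_\tau^t|y|\le C+\frac{|g_c|}2(t-\tau)+\frac{J(t)-J(\tau)}{2|g_c|}.$$

Hence

$$J(t)-J(\tau)\ge|g_c|^2(t-\tau)-C. \tag{24}$$

It follows that $\tilde\xi$ decays exponentially. So does $\tilde m$, by (16) with $\tau=t/2$, and then so does $\tilde\mu$, by (14).

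*Step 5: proof of (ii) and (v).* Under the hypotheses of (ii), integrating (17) shows that $\int_0^\infty\hat v^{\mathsf T}h(\hat v)d\tau<\infty$. Since $\hat v$ and $\dot{\hat v}$ are bounded, Barbalat's lemma gives $\hat v\to0$. By Assumption 2(b), $\dot v$ is bounded, so $\dot{\hat v}$ is uniformly continuous. A second application of the lemma gives $\dot{\hat v}\to0$. Hence $v\to0$, and therefore $\delta\to0$. Integrating $\dot v=\mu_d+\tilde\mu+\delta$ over $[t,t+1]$ now gives

$$v(t+1)-v(t)=-k_ph(e_p(t))+o(1),$$

so $e_p\to0$.

For (v), note that (24) and the exponential decay of $\tilde\mu$ use only Step 1 and the boundedness of $v$. Thus $\mathcal V$ and $\int_0^tv^{\mathsf T}\tilde\mu\,d\tau$ are bounded. The integral of $\hat v^{\mathsf T}h(\hat v)$ diverges, since otherwise the preceding argument would give $v\to0$. The claim follows by integrating (17).

*Step 6: proof of (iii).* Write $\vartheta=e^{i\theta}$. Suppose that $\sqrt E$, $|\theta(0)|$ and the initial norms of all the other coordinates are at most $\rho$. In this step the constants depend only on the gains and $r_1$.

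Choose $\mathcal V_0>0$ such that $\mathcal V\le\mathcal V_0$ implies $|y|\ge|g_c|/2$ and $|\nu|\le1$. As long as $\mathcal V\le\mathcal V_0$, (13)–(15) bound $\tilde w,\tilde z,\tilde m,\tilde\xi$ and $\tilde\mu$ by $C\rho e^{-ct}$. Then (18) gives $\sqrt{2\mathcal V}\le C\rho$. For small $\rho$ the level $\mathcal V_0$ is never reached, so these bounds hold for all time. Finally,

$$\dot\theta=-k_3\sin\theta-k_3\operatorname{Im}(\vartheta\tilde m), \tag{25}$$

which gives $|\theta(t)|\le\rho+k_3\int_0^t|\tilde m|d\tau\le C\rho$ for small $\rho$.

*Step 7: proof of (iv).* Dissipativity gives $\delta(0,R)=0$ for all $R$. The linearization of $\delta$ is therefore $-Dv$, for a matrix $D$ with $v^{\mathsf T}Dv\ge0$. The linearized closed loop is block triangular. The blocks coming from (13) and (25) have eigenvalues $-k_2$, $-k_1$, $-\gamma|g_c|^2$ and $-k_3$. The remaining block is

$$\dot e_p=v,\qquad\dot v=-k_pe_p-k_v\hat v-Dv,\qquad\dot{\hat v}=k_1(v-\hat v).$$

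Along this system, the quadratic part of $\mathcal V$ has derivative at most $-k_v\|\hat v\|^2$. Moreover, $\hat v\equiv0$ forces $v\equiv0$ and $e_p\equiv0$. By LaSalle's principle, this block is also Hurwitz. ∎

**Remark 1.** The excluded attitudes $b_1=-e_3$ form a circle in $SO(3)$. They are visible to the magnetometer, and can be left by a brief rotation before the law is engaged.

**Remark 2.** The designer chooses $\xi(0)$, but the condition $\xi(0)\ne0$ cannot be dropped. If $\delta=0$ and $w,y,z,m,\xi$ all start at zero, they remain zero. The thrust then stays along the magnetic field, and $\nu(t)=\nu(0)+g_ct$ is unbounded.

## 4 Position Control Without the Accelerometer

We now examine properties (iii)–(v) when $b_2$ is not available. Sections 4.1 and 4.2 concern laws of any finite order,

$$\dot\zeta=F(\zeta,p,v,b_1),\qquad(u_t,\omega)=K(\zeta,p,v,b_1). \tag{26}$$

These include laws which estimate the attitude from the thrust model. A gyroscope adds nothing, since $\omega$ is an input. By a *hover equilibrium* we mean an equilibrium $(p_r,0,R_*,\zeta_*)$ of (6), (26) with $\delta=0$. It satisfies $\omega=0$ and $u_tR_*^{\mathsf T}e_3=ge_3$.

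All three results rest on one symmetry. Replacing $R$ by $Re^{\theta S(r_1)}$, with $\theta$ constant, preserves $b_1$ and the attitude kinematics, but replaces $n$ by $e^{-\theta S(r_1)}n$. We denote its generator by $Z$. This is the vector field whose $R$-component is $RS(r_1)$ and whose other components vanish. Under Assumption 1, the vector $d=r_1\times e_3$ is horizontal and nonzero.

### 4.1 Workless Forces

To the law (26), a small rotation about $r_1$ looks like a constant force along $d$. As the internal model principle suggests (Francis and Wonham, 1976), correcting this rotation requires integral action. A Magnus force can turn that action into instability.

**Theorem 2.** *Let Assumption 1 hold, and let $F$ and $K$ be $C^1$ near a hover equilibrium. Suppose that, for $\delta=0$, the position error of the linearized closed loop tends to zero from every initial condition. Then there is $\kappa\in\mathbb R$ such that, under the workless force $\delta=\kappa\,e_3\times v$, the linearization has an eigenvalue with positive real part.*

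The hypothesis holds at every exponentially stable equilibrium. It also allows non-isolated equilibria, as when the heading is left free.

**Proof:** Write the linearization as $\dot x=Ax+H\delta$, $e_p=Lx$. Then $v=LAx$, $LH=0$ and $LAH=I$. Let $G(s)=L(sI-A)^{-1}H$. The transfer matrix from $\delta$ to $v$ is $sG(s)$, and $s^2G(s)\to I$ as $s\to\infty$. Since $Le^{At}\to0$, the function $L(sI-A)^{-1}$ is analytic at $s=0$.

Let $x_Z$ be the value of $Z$ at the equilibrium. At the state $(p_r,0,R_*e^{\theta S(r_1)},\zeta_*)$, every component of the closed-loop vector field vanishes except $\dot v=g(I-e^{-\theta S(r_1)})e_3$. Differentiating at $\theta=0$ gives $Ax_Z=gHd$. Since $Lx_Z=0$,

$$gG(s)d=L(sI-A)^{-1}Ax_Z=sL(sI-A)^{-1}x_Z.$$

Hence $G(0)d=0$. Let $G_h$ be the upper left $2\times2$ block of $G$. Because $d$ is horizontal, $\det G_h(0)=0$. The behavior at infinity shows that $\det G_h\not\equiv0$.

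Under $\delta=\kappa S(e_3)v$, the characteristic polynomial is $\det(sI-A)\,\Delta(s)$, where

$$\Delta(s)=\det\big(I-\kappa sS(e_3)G(s)\big)=1-\kappa f_1(s)+\kappa^2f_2(s),$$

with $f_1=s(G_{12}-G_{21})$ and $f_2=s^2\det G_h$. Let $a_1s^j$ and $a_2s^l$ be the leading terms of $f_1$ and $f_2$ at zero, with $j=\infty$ if $f_1\equiv0$. The coefficients are real, $j\ge1$, and $3\le l<\infty$.

Put $s=\epsilon\sigma$ and let $\epsilon\to0^+$. In each of the following cases, $\Delta(\epsilon\sigma)$ converges uniformly on compact sets.

- If $2j<l$, take $\kappa=1/(a_1\epsilon^j)$. The limit is $1-\sigma^j$, which vanishes at $\sigma=1$.
- If $2j>l$, take $\kappa=\epsilon^{-l/2}$. The limit is $1+a_2\sigma^l$. Its roots form a regular $l$-gon centered at zero. Since $l\ge3$, one of them has positive real part.
- If $2j=l$, take $\kappa=\pm\epsilon^{-j}$. The limits are $1\mp a_1\sigma^j+a_2\sigma^{2j}$. Let $\varrho\neq0$ solve $1-a_1\varrho+a_2\varrho^2=0$. Some solution of $\sigma^l=\varrho^2$ has positive real part. It satisfies $\pm\sigma^j=\varrho$ for one choice of sign, and so is a root of the corresponding limit.

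By Hurwitz's theorem on zeros of analytic functions, for small $\epsilon$ the function $\Delta$ has a zero of order of magnitude $\epsilon$ with positive real part. This zero is an eigenvalue of the linearization. ∎

### 4.2 Quadratic Drag

The next result needs no hypothesis on the linearization, and uses only isotropic drag. We rely on the following fact: an asymptotically stable equilibrium of a locally Lipschitz vector field is an isolated zero of index $\pm1$ (Krasnosel'skii and Zabreiko, 1984, Theorem 52.1). We apply it in the manner of Brockett (1983).

**Theorem 3.** *Let Assumption 1 hold, let $F$ and $K$ be locally Lipschitz, and suppose that a hover equilibrium is asymptotically stable for $\delta=0$.*

*(i) Every neighborhood of the equilibrium contains a state $x_0=(p_0,0,R_0,\zeta_0)$ with the following property, for some $\epsilon>0$. As $c_d\to\infty$, the solution from $x_0$ under $\delta=-c_d\|v\|v$ converges, uniformly on bounded time intervals, to*

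$$\big(p_0,\;0,\;R_0e^{\epsilon tS(r_1)},\;\zeta_0\big).$$

*(ii) There is $\ell>0$ such that every neighborhood of the equilibrium contains a state from which $\|e_p\|$ exceeds $\ell$ under a force $\delta=-c_d(t)\|v\|v$, with $c_d(t)\ge0$ bounded and piecewise constant.*

Thus, under strong enough drag, the controller itself rolls the vehicle through a full turn about the magnetic field. In particular, property (iii) of Theorem 1 fails.

**Proof:** Let $f$ be the closed-loop vector field for $\delta=0$. On any sufficiently small coordinate ball about the equilibrium, $f$ has no zero on the boundary and has nonzero degree. The same is true of $f-\epsilon Z$ for small $\epsilon>0$, so this field has a zero $x_0$ in the ball.

At $x_0$ we have $v=0$ and $F=0$, and the angular velocity $\omega_0$ satisfies $-S(\omega_0)R_0=\epsilon R_0S(r_1)$. Hence $\omega_0=-\epsilon b_0$, where $b_0=R_0r_1$. Now consider the subsystem

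$$\dot\zeta=F(\zeta,p,v,b_1),\qquad\dot b_1=b_1\times\omega(\zeta,p,v,b_1),$$

with inputs $(p,v)$. It involves $R$ only through $b_1$, and $(\zeta_0,b_0)$ is an equilibrium of it for the input $(p_0,0)$.

Fix $T>0$. Take a compact neighborhood of $(\zeta_0,p_0,0,b_0)$ on which $F$ and $K$ are Lipschitz and $g+|u_t|\le M$. While $(\zeta,p,v,b_1)$ remains there,

$$\frac d{dt}\frac{\|v\|^2}2\le M\|v\|-c_d\|v\|^3.$$

It follows that $\|v\|\le\sqrt{M/c_d}$ and $\|p-p_0\|\le T\sqrt{M/c_d}$ for $t\le T$. By Gronwall's inequality, $(\zeta,b_1)$ stays within $O(c_d^{-1/2})$ of $(\zeta_0,b_0)$. For large $c_d$ the neighborhood is therefore not left on $[0,T]$, and $\omega\to\omega_0$ uniformly. Consequently $R(t)\to e^{-tS(\omega_0)}R_0=R_0e^{\epsilon tS(r_1)}$, which proves (i).

For (ii), consider the solution with $\delta=0$ from $x_\pi=(p_r,0,R_*e^{\pi S(r_1)},\zeta_*)$. Its initial acceleration is $2g\big(e_3-(r_1^{\mathsf T}e_3)r_1\big)\ne0$. Hence $\|e_p(t_1)\|=2\ell$ for some $t_1,\ell>0$. By continuous dependence, $\|e_p(t_1)\|>\ell$ for all initial states in some neighborhood of $x_\pi$. If $x_0$ is close to the equilibrium and $c_d$ is large, then by (i) the solution lies in this neighborhood at time $\pi/\epsilon$. Setting $c_d(t)=0$ from then on completes the proof. ∎

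### 4.3 Arbitrary Causal Laws

The last obstruction also covers time-varying, hybrid and infinite-dimensional laws.

**Proposition 1.** *Let Assumption 1 hold, and let $(u_t,\omega)$ be any deterministic causal function of the history of $(p,v,b_1)$. Let $(p,v,R)$ be a solution under a force $\delta$, with $v(t)$ parallel to $d$ for all $t$. Then $(p,v,Re^{\pi S(r_1)})$ is a solution under a force $\delta'$ such that*

$$\int_0^tv^{\mathsf T}\delta\,d\tau+\int_0^tv^{\mathsf T}\delta'\,d\tau=\|v(t)\|^2-\|v(0)\|^2.$$

**Proof:** The two motions give the same measurements, and hence the same inputs. Put $n'=e^{-\pi S(r_1)}n$ and $\delta'=\dot v-ge_3+u_tn'$, so that the second motion satisfies (6). The vector $n+n'$ is parallel to $r_1$, and $v$ is orthogonal to both $r_1$ and $e_3$. Therefore $v^{\mathsf T}(\delta+\delta')=2v^{\mathsf T}\dot v$. ∎

For example, impose the oscillation $v=d\sin t$. Whatever energy the vehicle absorbs over a cycle at one attitude, it delivers at the other. Property (v) of Theorem 1 therefore fails for at least one of the two.

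## 5 Example

The destabilizing force of Theorem 2 need not be extreme. Let $r_1=e_1$ and $p_r=0$. The linearized horizontal dynamics are

$$\ddot p_j=\mu_j+\delta_j,\qquad j=1,2,$$

and the rates $\dot\mu_j$ are assigned through $\omega$. The magnetometer measures $\mu_1=-g\,e_3^{\mathsf T}b_1$, but not $\mu_2$. Consider the law

$$\dot\mu_1=-3\mu_1-3v_1-p_1,\qquad\dot\mu_2=-\frac{(6s+4)v_2+p_2}{s+4}.$$

It needs one filter state and no accelerometer, and it places all seven horizontal poles at $-1$. We find

$$G_h(s)=\operatorname{diag}\left(\frac{s+3}{(s+1)^3},\ \frac{s(s+4)}{(s+1)^4}\right),$$

which shows the unavoidable zero at the origin. Under $\delta=\kappa e_3\times v$, the characteristic polynomial becomes

$$(s+1)^7+\kappa^2s^3(s+3)(s+4).$$

Its four lowest coefficients are $1$, $7$, $21$ and $35+12\kappa^2$. The Routh–Hurwitz criterion requires $7\cdot21>35+12\kappa^2$, which fails for $|\kappa|\ge3.06\ \mathrm{s}^{-1}$. In contrast, the law of Section 3 is locally exponentially stable for every $\kappa$, and regulates the position from every initial state with $b_1(0)\neq-e_3$ and $\xi(0)\ne0$.

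## 6 Conclusion

For a VTOL UAV with angular velocity inputs, exact measurements and a non-vertical magnetic field, the accelerometer allows a single smooth controller to regulate the position under all forces satisfying Assumption 2. Only one circle of initial attitudes is excluded, and the excitation needed for estimation is proved from passivity. Without the accelerometer, a finite-dimensional time-invariant stabilizer cannot distinguish a rotation about the magnetic field from a force. It then winds up under strong drag (Theorem 3) and, if it is $C^1$ and exponentially stabilizing, is destabilized by a workless force (Theorem 2).

These obstructions concern stability and damping. They do not rule out mere convergence without an accelerometer, for instance by adaptive laws. The search in our controller is slow, and the constants of Theorem 1(i) are not explicit. Wind, sensor errors and torque inputs are not treated.

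## References

Abdessameud, A. and Tayebi, A. (2010). Global trajectory tracking control of VTOL-UAVs without linear velocity measurements. *Automatica*, 46(6):1053–1059.

Berkane, S. and Tayebi, A. (2017). Attitude and gyro bias estimation using GPS and IMU measurements. arXiv:1703.05696.

Brockett, R. W. (1983). Asymptotic stability and feedback stabilization. In *Differential Geometric Control Theory*, pages 181–191. Birkhäuser.

Espíndola, E. and Tang, Y. (2025). A perception-feedback position-tracking control for quadrotors. arXiv:2512.03605.

Francis, B. A. and Wonham, W. M. (1976). The internal model principle of control theory. *Automatica*, 12(5):457–465.

Hua, M.-D., Hamel, T., Morin, P., and Samson, C. (2009). A control approach for thrust-propelled underactuated vehicles and its application to VTOL drones. *IEEE Transactions on Automatic Control*, 54(8):1837–1853.

Krasnosel'skii, M. A. and Zabreiko, P. P. (1984). *Geometrical Methods of Nonlinear Analysis*. Springer.

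Loría, A., Kelly, R., Ortega, R., and Santibáñez, V. (1997). On global output feedback regulation of Euler–Lagrange systems with bounded inputs. *IEEE Transactions on Automatic Control*, 42(8):1138–1143.

Mårtensson, B. (1985). The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. *Systems & Control Letters*, 6(2):87–91.

Martin, P. and Salaün, E. (2010). The true role of accelerometer feedback in quadrotor control. In *IEEE International Conference on Robotics and Automation*, pages 1623–1629.

Nussbaum, R. D. (1983). Some remarks on a conjecture in parameter adaptive control. *Systems & Control Letters*, 3(5):243–246.

Roberts, A. and Tayebi, A. (2011). A new position control strategy for VTOL UAVs using IMU and GPS measurements. arXiv:1106.0016.

Tsiotras, P. and Longuski, J. M. (1995). A new parameterization of the attitude kinematics. *Journal of the Astronautical Sciences*, 43(3):243–262.

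van Goor, P., Hamel, T., and Mahony, R. (2023). Constructive equivariant observer design for inertial velocity-aided attitude. *IFAC-PapersOnLine*, 56(1):349–354.
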